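# A Short Proof of the Noncriticality Conditions for Constrained Lipschitzian Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischer, Izmailov, and Jelitte proved four theorems on local Lipschitzian error bounds for constrained equations in $\mathbb R^n$ with a locally closed solution set. Two give necessary conditions, for locally conical constraint sets and, under a continuity assumption on the residual, for closed convex ones. The third gives a sufficient condition for convex constraint sets satisfying a normal cone inclusion. The fourth is a criterion for residuals that are strictly semidifferentiable with respect to the solution set. We derive all four, without additional assumptions, from one lemma whose proof needs only the triangle inequality and compactness. The second theorem comes out in a stronger form.

**Keywords** Constrained equation · Constrained error bound · Noncritical solution · Regular tangent cone · Strict semidifferentiability

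**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 90C31

## 1 Introduction

This note is concerned with estimating the distance to the solutions of a constrained equation by its residual. For $\Omega\subset\mathbb R^n$ and $f:\mathbb R^n\to[0,\infty]$, put

$$U:=\{u\in\Omega\mid f(u)=0\},$$

and fix $u^*\in U$. The function $f$ *provides a local $\Omega$-error bound* at $u^*$ if, for some $c,\varepsilon>0$,

$$c\operatorname{dist}[u,U]\le f(u)\qquad\text{for all } u\in\Omega\cap(u^*+\varepsilon\mathbb B). \tag{1}$$

In this case, we say briefly that *the error bound holds*. The standard example is $f=\|F(\cdot)\|$ with a mapping $F:\mathbb R^n\to\mathbb R^m$. The uses of such estimates are surveyed in [7].

For $\Omega=\mathbb R^n$ and $F$ strictly differentiable at $u^*$ with respect to $U$, Izmailov, Kurennoy, and Solodov [5] showed that the error bound holds exactly when $u^*$ is *noncritical*, that is, when the regular tangent cone to $U$ at $u^*$ equals $\ker F'(u^*)$. Fischer, Izmailov, and Jelitte [3] extended this to constrained and nonsmooth equations. Their main results are [3, Theorems 1–4], and the second and third of these combine to the extension stated in [3, Corollary 1]. Later work treats complementarity systems [6] and links with subtransversality [12]. Conditions in terms of Bouligand tangent cones, under other hypotheses, appear in [4, 11]. We know of no simpler proof of the theorems of [3] than the original one.

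The proofs in [3] handle the various cones one at a time. They pass through seven lemmas (Lemmas 3–9 there), and sufficiency rests on the polarity between the regular tangent cone and the limiting normal cone [8, Theorem 6.28]. We make two changes.

- We fix one sequence of base points and step sizes, and compare $f$ with $\operatorname{dist}[\cdot,U]$ along it. The necessary conditions then follow together by taking unions and intersections.
- We replace polarity by the triangle inequality. Steps of length $t$ that end at distance $t$ from $U$ cannot have a limit direction along which that distance is $o(t)$.

Both are contained in Lemma 2 below. No result from the literature is used in the proofs.

The ingredients are not new. The description of the regular tangent cone by the distance function is due to Clarke [2]. Tangent sets attached to a fixed sequence of step sizes occur in the second-order theory of [1]. Extracting a unit direction from nearest points when (1) fails is a familiar device, see [9, 10] and also [3, 5]. The estimate in Lemma 2 a) is the one used repeatedly in [3, Section 3.1]. Our contribution is the simplification obtained from the two changes above.

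Section 2 collects the definitions. Section 3 proves the four theorems, numbered as in [3]. Section 4 deduces the noncriticality statements and compares the two approaches.

As in [3], the set $U$ is assumed throughout to be closed near $u^*$. The norm is Euclidean, $\mathbb B$ is the closed unit ball, and $P_U(x)$ is the set of points of $U$ nearest to $x$, which is nonempty for $x$ close to $u^*$. We write $t_k\downarrow0$ for a positive null sequence, and $u^k\xrightarrow{W}u$ for convergence of a sequence contained in $W$.

## 2 Preliminaries

For $u\in W\subset\mathbb R^n$, the tangent cone and the regular tangent cone are

$$
\begin{aligned}
T_W(u)&:=\{v\mid \exists\, t_k\downarrow0\ \ \exists\, v^k\to v:\ u+t_kv^k\in W\ \forall k\},\\
\widehat T_W(u)&:=\{v\mid \forall\, u^k\xrightarrow{W}u\ \ \forall\, t_k\downarrow0\ \ \exists\, v^k\to v:\ u^k+t_kv^k\in W\ \forall k\}.
\end{aligned}
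$$

We omit the argument when it is $u^*$. The theorems of [3] involve the cones

$$
\begin{aligned}
\widehat{\mathfrak D}_Uf_G&:=\{v\in T_\Omega\mid \forall\, u^k\xrightarrow{U}u^*\ \ \forall\, t_k\downarrow0:\ f(u^k+t_kv)=o(t_k)\},\\
\mathfrak Df_G&:=\{v\in T_\Omega\mid \exists\, t_k\downarrow0:\ f(u^*+t_kv)=o(t_k)\},\\
\mathfrak Df_H&:=\{v\in T_\Omega\mid \exists\, t_k\downarrow0\ \ \exists\, v^k\xrightarrow{T_\Omega}v:\ f(u^*+t_kv^k)=o(t_k)\},\\
\mathfrak D_Uf_H&:=\{v\in T_\Omega\mid \exists\, u^k\xrightarrow{U}u^*\ \ \exists\, t_k\downarrow0\ \ \exists\, v^k\to v:\\
&\hspace{7em} v^k\in T_\Omega(u^k)\ \forall k,\ \ f(u^k+t_kv^k)=o(t_k)\},
\end{aligned}
$$

and the relative normal cone from [9],

$$N_U(u^*;\Omega):=\{v\mid \exists\, x^k\xrightarrow{\Omega}u^*\ \ \exists\, t_k\downarrow0\ \ \exists\, u^k\in P_U(x^k):\ (x^k-u^k)/t_k\to v\}.$$

The next two notions are also taken from [3].

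**Definition 1** The set $\Omega$ is *$T$-conical near $u^*$* if $\Omega-u^*$ and $T_\Omega$ coincide in a neighborhood of $0$.

**Definition 2** Let $C\subset\mathbb R^n$ be a cone. A scalar or vector function $F$ is *strictly semidifferentiable at $u^*$ with respect to $U$ for $C$* if, for every $v\in C$, the quotient $(F(u+tv')-F(u))/t$ has a finite limit $F'(u^*;v)$ as $u\xrightarrow{U}u^*$, $t\downarrow0$, and $v'\to v$. The words "for $C$" are dropped if $C=\mathbb R^n$.

For any nonempty set $W$, the triangle inequality gives

$$\big|\operatorname{dist}[u^k+t_kv^k,W]-\operatorname{dist}[u^k+t_kv,W]\big|\le t_k\|v^k-v\|. \tag{2}$$

Consequently, for $t_k\downarrow0$,

$$\exists\, v^k\to v:\ u^k+t_kv^k\in W\ \forall k\quad\Longleftrightarrow\quad \operatorname{dist}[u^k+t_kv,W]=o(t_k). \tag{3}$$

Here "$\Rightarrow$" follows from (2). For "$\Leftarrow$", choose points of $W$ that realize the distances up to $t_k^2$.

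We call $\sigma=(u^k,t_k)$ a *test sequence* if $u^k\xrightarrow{U}u^*$ and $t_k\downarrow0$. It is *centered* if $u^k=u^*$ for all $k$. Put

$$T_\sigma:=\{v\mid \operatorname{dist}[u^k+t_kv,U]=o(t_k)\},\qquad G_\sigma:=\{v\in T_\Omega\mid f(u^k+t_kv)=o(t_k)\}.$$

In view of (3), four of the definitions above read

$$\widehat T_U=\bigcap_\sigma T_\sigma,\qquad \widehat{\mathfrak D}_Uf_G=\bigcap_\sigma G_\sigma,\qquad T_U=\bigcup_{\sigma\text{ centered}}T_\sigma,\qquad \mathfrak Df_G=\bigcup_{\sigma\text{ centered}}G_\sigma. \tag{4}$$

Note also that $\widehat T_U\subset T_U\subset T_\Omega$ and $\widehat T_\Omega\subset T_\Omega$. For completeness, we include the proof of a textbook fact.

**Lemma 1** *If $\Omega$ is convex, then $\widehat T_\Omega=T_\Omega$.*

*Proof* Let $v\in T_\Omega$, $u^k\xrightarrow{\Omega}u^*$, and $t_k\downarrow0$. If $s>0$ and $u^*+sw\in\Omega$, then $u^k+(t_k/s)(u^*+sw-u^k)\in\Omega$ as soon as $t_k\le s$. Hence, $\limsup_k\operatorname{dist}[u^k+t_kv,\Omega]/t_k\le\|w-v\|$. Since $w$ can be chosen arbitrarily close to $v$, (3) gives $v\in\widehat T_\Omega$. $\square$

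## 3 Main Results

For a test sequence $\sigma=(u^k,t_k)$, consider the limit directions of feasible steps along which $f$ vanishes to first order:

$$Z_\sigma:=\{v\mid \exists\, v^k\to v:\ u^k+t_kv^k\in\Omega\text{ for large }k,\ \ f(u^k+t_kv^k)=o(t_k)\}.$$

The following lemma shows that the error bound holds if and only if $Z_\sigma=T_\sigma$ for all $\sigma$. One may read this as noncriticality along every test sequence.

**Lemma 2**

a) *If the error bound holds, then $Z_\sigma=T_\sigma$ for every test sequence $\sigma$.*

b) *If it fails, then there are a test sequence $\sigma$ and a unit vector $v\in N_U(u^*;\Omega)$ with $v\in Z_\sigma\setminus T_\sigma$.*

*Proof* a) Since $U\subset\Omega$ and $f$ vanishes on $U$, (3) gives $T_\sigma\subset Z_\sigma$. Conversely, let $v\in Z_\sigma$, with an associated sequence $(v^k)$. By (2) and (1), for large $k$,

$$\operatorname{dist}[u^k+t_kv,U]\le c^{-1}f(u^k+t_kv^k)+t_k\|v^k-v\|=o(t_k).$$

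b) There are points $x^k\xrightarrow{\Omega}u^*$ with $0\le f(x^k)<t_k/k$, where $t_k:=\operatorname{dist}[x^k,U]$. In particular, $t_k\downarrow0$. For large $k$, write $x^k=u^k+t_kv^k$ with $u^k\in P_U(x^k)$ and $\|v^k\|=1$. Pass to a subsequence along which $v^k\to v$. Then $\sigma=(u^k,t_k)$ is a test sequence, and $v\in N_U(u^*;\Omega)\cap Z_\sigma$ by definition. However, (2) gives

$$\operatorname{dist}[u^k+t_kv,U]\ge t_k\big(1-\|v^k-v\|\big), \tag{5}$$

so $v\notin T_\sigma$. $\square$

### 3.1 Necessary Conditions

By (4) and Lemma 2 a), the task is to compare $G_\sigma$ with $Z_\sigma$.

**Theorem 1** *Assume that the error bound holds and that $\Omega$ is $T$-conical near $u^*$. Then:*

a) $\mathfrak Df_G\subset T_U$.

b) *If $\widehat T_\Omega=T_\Omega$, then $\widehat{\mathfrak D}_Uf_G\subset\widehat T_U$.*

c) *If $\widehat T_\Omega=T_\Omega$ and $\widehat{\mathfrak D}_Uf_G=\mathfrak Df_H$, then $\widehat T_U=T_U$.*

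*Proof* a) For centered $\sigma$ and $v\in T_\Omega$, conicity gives $u^*+t_kv\in\Omega$ for large $k$. The choice $v^k=v$ thus shows $G_\sigma\subset Z_\sigma=T_\sigma$. Take the union in (4).

b) The cone $T_\Omega$ is closed under addition. Indeed, let $w\in T_\Omega$ and $v\in T_\Omega=\widehat T_\Omega$. For large $k$, we have $u^*+w/k\in\Omega$, and hence $u^*+(w+v^k)/k\in\Omega$ with some $v^k\to v$. Thus, $w+v\in T_\Omega$.

For any $\sigma$ and $v\in T_\Omega$, it follows for large $k$ that $(u^k-u^*)+t_kv\in T_\Omega$, and so $u^k+t_kv\in\Omega$. Again, $G_\sigma\subset Z_\sigma=T_\sigma$. Take the intersection in (4).

c) If $u^*+t_kv^k\in U$ with $t_k\downarrow0$ and $v^k\to v$, then $f(u^*+t_kv^k)=0$, and conicity gives $v^k\in T_\Omega$ for large $k$. Together with b), this yields $T_U\subset\mathfrak Df_H=\widehat{\mathfrak D}_Uf_G\subset\widehat T_U\subset T_U$. $\square$

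**Theorem 2** *Assume that the error bound holds and that $\widehat T_\Omega=T_\Omega$, as is the case for convex $\Omega$ by Lemma 1. Assume further that, for every $v\in T_\Omega$,*

$$|f(u+tv')-f(u+tv)|=o(t)\quad\text{as } u\xrightarrow{U}u^*,\ t\downarrow0,\ v'\to v\text{ with } u+tv'\in\Omega. \tag{6}$$

*Then:*

a) $\mathfrak Df_G=T_U$.

b) $\widehat{\mathfrak D}_Uf_G=\widehat T_U$.

c) *$\widehat{\mathfrak D}_Uf_G=\mathfrak Df_G$ if and only if $\widehat T_U=T_U$.*

*Proof* Fix $\sigma$ and $v\in T_\Omega$. Since $v\in\widehat T_\Omega$, there is a sequence $v^k\to v$ with $u^k+t_kv^k\in\Omega$. For every such sequence, (6) shows that $f(u^k+t_kv^k)=o(t_k)$ if and only if $f(u^k+t_kv)=o(t_k)$. Therefore,

$$G_\sigma=Z_\sigma\cap T_\Omega=T_\sigma\cap T_\Omega.$$

As $\widehat T_U\subset T_U\subset T_\Omega$, the union and the intersection in (4) give a) and b). These imply c). $\square$

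In [3, Theorem 2], the set $\Omega$ is closed and convex, b) is stated only as the inclusion "$\subset$", and c) only as the implication from left to right.

### 3.2 A Sufficient Condition

The first hypothesis in (7) below is Condition 1 of [3].

**Theorem 3** *The error bound holds if $\Omega$ is convex and*

$$\widehat T_U=\mathfrak D_Uf_H,\qquad N_U(u^*;\Omega)\subset T_\Omega. \tag{7}$$

*Proof* Otherwise, Lemma 2 b) gives $\sigma=(u^k,t_k)$ and $v\in Z_\sigma\setminus T_\sigma$ with $v\in N_U(u^*;\Omega)\subset T_\Omega$. Let $(v^k)$ be as in the definition of $Z_\sigma$. For large $k$, the segment from $u^k$ to $u^k+t_kv^k$ lies in $\Omega$, so $v^k\in T_\Omega(u^k)$. Hence, $v\in\mathfrak D_Uf_H=\widehat T_U\subset T_\sigma$, a contradiction. $\square$

### 3.3 A Criterion

Since $f$ vanishes on $U$, its strict semidifferentiability at $u^*$ with respect to $U$ for $C$ gives

$$f(u^k+t_kv^k)/t_k\to f'(u^*;v) \tag{8}$$

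for every test sequence and every sequence $v^k\to v\in C$.

**Theorem 4** *If $f$ is strictly semidifferentiable at $u^*$ with respect to $U$, then the error bound is equivalent to*

$$\{v\in\mathbb R^n\mid f'(u^*;v)=0\}\cap N_U(u^*;\Omega)=\{0\}. \tag{9}$$

*Proof* If the error bound fails, the unit vector $v$ from Lemma 2 b) satisfies $f'(u^*;v)=0$ by (8). So (9) fails.

Now let the error bound hold. Take $v\in N_U(u^*;\Omega)$, with $x^k,t_k,u^k$ as in the definition of this cone, and put $v^k:=(x^k-u^k)/t_k$. Then $u^k=x^k-t_kv^k\to u^*$. By (1) and (8), for large $k$,

$$c\|v^k\|=c\operatorname{dist}[x^k,U]/t_k\le f(x^k)/t_k\to f'(u^*;v).$$

Thus, $f'(u^*;v)=0$ forces $v=0$. Both sets on the left of (9) contain $0$, so (9) holds. $\square$

## 4 Special Cases and Discussion

We first recover the extension of the theorem of [5] to constrained equations, [3, Corollary 1]. Closedness of $\Omega$ is not needed.

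**Corollary 1** *Let $\Omega$ be convex, let $f$ be strictly semidifferentiable at $u^*$ with respect to $U$ for $T_\Omega$, and put $K:=\{v\in T_\Omega\mid f'(u^*;v)=0\}$. Then the error bound implies $\widehat T_U=T_U=K$. Conversely, $\widehat T_U=K$ and $N_U(u^*;\Omega)\subset T_\Omega$ together imply the error bound.*

*Proof* By (8), condition (6) holds and $\widehat{\mathfrak D}_Uf_G=\mathfrak Df_G=\mathfrak D_Uf_H=K$. Apply Theorems 2 and 3. $\square$

The unconstrained case yields [3, Corollary 2], and test sequences also give a short proof of the subspace property in [3, Lemma 11].

**Corollary 2** *Let $\Omega=\mathbb R^n$ and $f=\|F(\cdot)\|$, where $F:\mathbb R^n\to\mathbb R^m$ is strictly semidifferentiable at $u^*$ with respect to $U=F^{-1}(0)$. Put $K:=\{v\mid F'(u^*;v)=0\}$. Then the error bound holds if and only if $\widehat T_U=K$. In that case, $T_U=K$, and this cone is a linear subspace.*

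*Proof* Since $F$ vanishes on $U$, the function $f$ is strictly semidifferentiable in the same sense, with $f'(u^*;\cdot)=\|F'(u^*;\cdot)\|$. Corollary 1 therefore gives everything except the subspace property.

Let the error bound hold, and let $v,w\in K=\widehat T_U$. Choose $v^k\to v$ and $w^k\to w$ such that $u^k:=u^*+v^k/k$ and $u^*+w^k/k$ lie in $U$. Then $f(u^k+(w^k-v^k)/k)=0$, so $w-v\in K$ by (8). A cone closed under differences is a linear subspace. $\square$

We close with two points of comparison with [3].

**Remark 1** Estimate (5) takes the place of the inclusion of $N_U(u^*;\Omega)$ in the polar cone of $\widehat T_U$, which is [3, Lemma 9]. No inner product occurs in our proofs. They remain valid for any norm on $\mathbb R^n$, with $P_U$ and $N_U(u^*;\Omega)$ defined by that norm. The polar inclusion does not survive this change. For the maximum norm on $\Omega=\mathbb R^2$, with $U=\mathbb R\times\{0\}$ and $u^*=0$, we have $(1,1)\in N_U(u^*;\Omega)$ and $(1,0)\in\widehat T_U$.

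The second point concerns Theorem 2 a). Its proof in [3] passes through the equality $\mathfrak Df_H=\mathfrak Df_G$, taken from [3, Lemma 4]. That lemma assumes an estimate like (6) at $u=u^*$ for all $v'\xrightarrow{T_\Omega}v$, whether or not $u^*+tv'$ is feasible. Under (6) alone, the equality can fail.

**Example 1** Let $\Omega:=\{u\in\mathbb R^2\mid u_2\ge u_1^2\}$ and $u^*:=0$. Put $f:=0$ on the curve $\Gamma:=\{(s,s^2/2)\mid s>0\}$, and $f(u):=\|u\|$ elsewhere. Since $\Gamma\cap\Omega=\emptyset$, we have $U=\{0\}$, and the error bound holds. Each ray from $0$ meets $\Gamma$ at most once. Hence, (6) holds and $\mathfrak Df_G=\{0\}$. However, $v^k:=(1,t_k/2)\in T_\Omega=\mathbb R\times\mathbb R_+$ satisfies $f(t_kv^k)=0$, so $(1,0)\in\mathfrak Df_H$.

The statement of [3, Theorem 2] is unaffected, since the proof in Section 3.1 establishes it without using $\mathfrak Df_H$.

## References

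1. Bonnans, J.F., Shapiro, A.: *Perturbation Analysis of Optimization Problems*. Springer, New York (2000)
2. Clarke, F.H.: *Optimization and Nonsmooth Analysis*. Wiley, New York (1983)
3. Fischer, A., Izmailov, A.F., Jelitte, M.: Constrained Lipschitzian error bounds and noncritical solutions of constrained equations. *Set-Valued Var. Anal.* **29**, 745–765 (2021)
4. Han, Y.: Global and local error bounds: characterizations via directional derivatives and tangent cones. arXiv:2607.29004 (2026)
5. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: stability issues. *Math. Program.* **168**, 475–507 (2018)
6. Jelitte, M.: Sufficient conditions for Lipschitzian error bounds for complementarity systems. Preprint, Optimization Online (2023)
7. Pang, J.S.: Error bounds in mathematical programming. *Math. Program.* **79**, 299–332 (1997)
8. Rockafellar, R.T., Wets, R.J.B.: *Variational Analysis*. Springer, Berlin (1998)
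9. Studniarski, M.: New characterizations of weak sharp and strict local minimizers in nonlinear programming. *Commun. Optim. Theory* **1**, 19–34 (2012)
10. Studniarski, M., Ward, D.E.: Weak sharp minima: characterizations and sufficient conditions. *SIAM J. Control Optim.* **38**, 219–236 (1999)
11. Wei, Z., Théra, M., Yao, J.-C.: Primal characterizations of error bounds for composite-convex inequalities. arXiv:2210.00307 (2022)
12. *New sufficient and necessary conditions for constrained and unconstrained Lipschitzian error bounds*. Preprint, Optimization Online (2025), https://optimization-online.org/?p=29686
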